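\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Risk}{\mathrm{Risk}}
\newcommand{\dd}{\,\mathrm{d}}

\begin{document}
\title{A Short Proof of the Mean Field Limit of\\Multilayer Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
How much work does it take to show that a deep network, trained by stochastic gradient descent in the mean field scaling, has a limit that does not depend on its widths? Nguyen predicted this limit in 2019, and Nguyen and Pham later gave a rigorous theory of it. We prove the prediction from one deterministic stability lemma, the variance of an empirical mean, and one scalar recursion. The proof applies at every depth and needs no relation among the widths and the learning rate. It allows unbounded activations, unbounded data and Gaussian initial weights.
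\end{abstract}

\section{Introduction}

Under a suitable scaling, the training of a wide two-layers network is described by a deterministic \emph{mean field (MF) limit} \cite{MMN18,CB18}. Nguyen \cite[Section 3.2]{Ngu19} predicted the same at any depth: as the widths grow and the learning rate vanishes, the performance of a network trained by stochastic gradient descent (SGD) converges to that of an explicit formal system. His derivation is heuristic, and the rigorous theory that followed \cite{NP23} is long.

This paper gives a short and self-contained proof. Take the forward and backward signals of the limit, and read them at the neurons that were sampled to initialize the network. These numbers satisfy the backpropagation equations of the finite network, up to errors that are centered averages of independent terms. Backpropagation is stable under such errors, and this is enough to compare SGD directly with the limit.

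\subsection{Notations, definitions and conventions}

We write $[m]=\{1,\dots,m\}$, $a\wedge b=\min(a,b)$ and $a_+=\max(a,0)$. The Euclidean norm is $|\cdot|$, and $\|\cdot\|$ is the $L^2$ norm on the space where its argument lives. A kernel $W(c,c')$ acts on functions by integration in $c'$, and $W^\top$ by integration in $c$, so $\|Ws\|\le\|W\|\|s\|$. We put $(\Delta\otimes s)(c,c')=\Delta(c)s(c')$. All $\sigma$-algebras are countably generated, functions are taken jointly measurable in their arguments, and pointwise inequalities hold almost everywhere.

A data point is $z=(x,y)\in\R^d\times\R$. The constant $C$ may change from line to line. It never depends on the widths, the learning rate, $z$, or the cutoff $B$ introduced below. The notation $X\lesssim Y$ means $X\le C(1+|z|)^CY$. Our data have finite moments of all orders, so $\lesssim$ becomes $\le C$ after averaging over $z$.

\subsection{A motivating example: two-layers neural networks}

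In the network $n^{-1}\sum_i\beta_i\sigma(h_i)$ with $h_i=\langle w_i,x\rangle$, the update of $w_i$ contains the product $\beta_i\sigma'(h_i)$. Suppose $\sigma'$ is bounded and Lipschitz. To compare two networks, write
\[
\tilde\beta\sigma'(\tilde h)-\beta\sigma'(h)=(\tilde\beta-\beta)\sigma'(\tilde h)+\beta\big(\sigma'(\tilde h)-\sigma'(h)\big).
\]
When $\beta$ is unbounded, the last term is not Lipschitz in mean square. It is, however, at most $C|\beta|(1\wedge|\tilde h-h|)$, and
\begin{equation}\label{eq:cut}
a\,(1\wedge r)\le Br+(a-B)_+\qquad\text{for all }a,r,B\ge0.
\end{equation}
The tail term involves only one of the two networks, which we can choose to be the limit. Gronwall's inequality then costs a factor $e^{CB}$, while a Gaussian tail gains $e^{-B^2/C}$. In a deep network $\beta$ is replaced by a backward signal, and $B$ will still enter only to the first power.

\subsection{Contributions}

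Our result is Theorem \ref{thm:main}. The simplest earlier proof known to us for SGD at arbitrary depth, with all layers trained and all widths growing together, is that of \cite{NP23}. We shorten it in three ways.
\begin{itemize}
\item \emph{No intermediate dynamics.} That proof passes through a finite-width continuous-time system (the particle ODEs) and through dynamics with truncated initializations. Here a single lemma compares the SGD update with the limiting one. The same lemma gives existence and uniqueness of the limit.
\item \emph{No concentration inequalities.} Exponential bounds and union bounds over neurons and times are replaced by variances.
\item \emph{No tail estimates along SGD.} Only the deterministic limit needs them.
\end{itemize}
Union bounds over neurons put the logarithm of the largest width in the estimates of \cite{NP23,PN21a}, which ties the widths and the learning rate together. The prediction of \cite{Ngu19} has no such restriction, and neither does our theorem. We also identify the limit with the formal system of \cite{Ngu19}.

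The prediction is stated there without regularity conditions. Ours include those of \cite{NP23} for the usual fully-connected network. Like that work, we do not cover the ReLU. We do not reprove the further results of \cite{NP23}, such as its more general architectures and its high-probability bounds that are uniform in time.

\subsection{Outline}

Section \ref{sec:setting} describes the network and its limit and states the theorem. Section \ref{sec:proof} proves it, and Section \ref{sec:disc} discusses it. Appendix \ref{sec:statics} recovers the static result of \cite{Ngu19} on global optima.

\subsection{Related works}

The closest work is \cite{NP23}, with its three-layers version \cite{PN21a}. We take two ideas from it. The first is to index neurons by fixed probability spaces and to sample the network from them (the \emph{neuronal embedding}), which descends from Sznitman's coupling \cite{Szn91}. The second is to balance a cutoff against sub-Gaussian tails, a device akin to Yudovich's uniqueness argument \cite{Yud63}.

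Mean-square estimates for continuous-time gradient descent with equal widths appear in \cite{PN21b}. Chizat \cite{Chi25} treats the forward and backward passes of a residual network as Monte Carlo approximations of their limits. E and Wojtowytsch \cite{EW20} use energy dissipation to bound the $L^2$ norms of the weights, as we do in Section \ref{sec:evolution}. The mean-square recursion for SGD is standard in stochastic approximation \cite{RM51}. Other rigorous multilayer limits freeze the outer layers \cite{AOY19}, send the widths to infinity one at a time \cite{SS19}, or treat full-batch training on a finite sample \cite{FLYZ20}.

\section{Mean field limit in multilayer fully-connected networks}\label{sec:setting}

\subsection{Setting: networks over an ensemble}

One definition serves for both the network and its limit. Fix $L,d,q\ge1$ and activations $\sigma_\ell:\R^q\times\R\to\R$ for $\ell\in[L]$. An \emph{ensemble} is a list of probability spaces $(\Omega_\ell,\mu_\ell)$, $\ell\in[L]$, whose points are called neurons. We add $\Omega_0=[d]$ with the counting measure $\mu_0$. The parameters $\cW=(\theta_\ell,W_\ell)_{\ell\in[L]}$ lie in the Hilbert space
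\[
\cH=\bigoplus_{\ell=1}^L\Big(L^2(\mu_\ell;\R^q)\oplus L^2(\mu_\ell\otimes\mu_{\ell-1})\Big).
\]

\subsubsection*{Forward pass.}
Starting from $s_0=x$, set
\[
h_\ell=W_\ell s_{\ell-1},\qquad u_\ell=(\theta_\ell,h_\ell),\qquad s_\ell=\sigma_\ell(u_\ell),\qquad\hat y(x;\cW)=\int s_L\dd\mu_L.
\]

\subsubsection*{Backward pass.}
Starting from $b_L=1$, set
\[
\Delta_\ell=(\Delta_\ell^\theta,\Delta_\ell^h)=b_\ell\nabla\sigma_\ell(u_\ell),\qquad b_{\ell-1}=W_\ell^\top\Delta_\ell^h\quad(\ell\ge2).
\]
For a loss $\cL$ and a data distribution $\cP$, the update and its mean are
\begin{equation}\label{eq:G}
G(\cW;z)=-\partial_2\cL(y,\hat y)\,\big(\Delta_\ell^\theta,\ \Delta_\ell^h\otimes s_{\ell-1}\big)_{\ell\in[L]},\qquad\bar G(\cW)=\E_\cP\,G(\cW;z).
\end{equation}

\subsubsection*{Learning dynamics.}
The network of widths $n_1,\dots,n_L$ is the case where $\mu_\ell$ is uniform on $[n_\ell]$. We call its parameters $\cV$ and put $n=\min_\ell n_\ell$. With i.i.d.\ data $z^k\sim\cP$ and a learning rate $\alpha>0$, SGD reads
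\[
\cV^{k+1}=\cV^k+\alpha\,G(\cV^k;z^k).
\]
This is the network of \cite[Section 3.1]{Ngu19}, with the same scalings.

\subsection{Mean field limit}

\subsubsection*{Evolution dynamics.}
Fix any ensemble and any $\cW^0\in\cH$. The MF limit is a locally bounded path in $\cH$ that solves
\begin{equation}\label{eq:ode}
\cW^t=\cW^0+\int_0^t\bar G(\cW^{t'})\dd t'.
\end{equation}
Draw neurons $c_{\ell,i}\sim\mu_\ell$, for $\ell\in[L]$ and $i\in[n_\ell]$, independently of each other and of the data. Put $c_{0,j}=j$. The operator $S$ reads a function at these neurons:
\[
(S\theta_\ell)(i)=\theta_\ell(c_{\ell,i}),\qquad(SW_\ell)(i,j)=W_\ell(c_{\ell,i},c_{\ell-1,j}).
\]
It is linear and satisfies $\E\|S\varphi\|^2=\|\varphi\|^2$. The network is initialized at $\cV^0=S\cW^0$.

\subsubsection*{The formal system.}
In \cite{Ngu19}, a neuron of layer $\ell$ is a state $c=(\theta,f)\in\R^q\times\cF_\ell$. Here $\cF_1=\R^d$ is the space of functions on $\Omega_0$, and $\cF_\ell$ is the space of real functions on $\R^q\times\cF_{\ell-1}$. Let $\rho=(\rho_\ell)_{\ell\in[L]}$ be probability measures on sets of such states, with $\theta$ and $(c,c')\mapsto f(c')$ measurable. Then $\rho$ is an ensemble, and it carries the parameters
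\[
\cW[\rho]:\qquad\theta_\ell(c)=\theta,\qquad W_\ell(c,c')=f(c').
\]
The output $\hat y(x;\rho)$ of \cite{Ngu19} is $\hat y(x;\cW[\rho])$, and the initialization used there is $S\cW[\rho^0]$. The drifts $G_{\theta,\ell}(c;\rho)$ and $G_{f,\ell}(c,\xi;\rho)$ are given by the formulas for the components of $\bar G(\cW[\rho])$. The formal system moves each state $c$ along a path $c^t=(\theta^t,f^t)$ with
\begin{equation}\label{eq:formal}
\frac{\mathrm d\theta^t}{\mathrm dt}=G_{\theta,\ell}(c^t;\rho^t),\qquad
\partial_tf^t(\xi)+Df^t(\xi)\big[v_{\ell-1}^t(\xi)\big]=G_{f,\ell}(c^t,\xi;\rho^t).
\end{equation}
Here $\rho_\ell^t$ is the image of $\rho_\ell^0$ under $c\mapsto c^t$, and $v_{\ell-1}^t(\xi)$ is the velocity that these equations assign to the state $\xi$ of layer $\ell-1$. For $\ell=1$ the transport term is absent and points of $\Omega_0$ do not move.

We call a solution on $[0,T]$ \emph{classical} if $\theta^t$ and $f^t(c'^{\,t})$ are jointly measurable, bounded in $L^2$ over $t\le T$, and absolutely continuous in $t$, and if the chain rule applies to $f^t(c'^{\,t})$.

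\subsubsection*{The theorem.}
For a constant $K\ge1$, put $m_\ell(u)=K$ if $\ell<L$, and $m_L(u)=K(1+|u|)$. We assume:
\begin{itemize}
\item[(A1)] Each $\sigma_\ell$ is $C^1$, with $|\nabla\sigma_\ell(u)|\le m_\ell(u)$ and $|\nabla\sigma_\ell(\tilde u)-\nabla\sigma_\ell(u)|\le m_\ell(u)|\tilde u-u|$ whenever $|\tilde u-u|\le1$.
\item[(A2)] $\cL\ge0$ is measurable, and differentiable in its second argument. For $p\ne\tilde p$, each of $\cL(y,p)$, $|\partial_2\cL(y,p)|$ and $|\partial_2\cL(y,\tilde p)-\partial_2\cL(y,p)|/|\tilde p-p|$ is at most $K(1+|y|+|p|+|\tilde p|)^K$.
\item[(A3)] $\cP$ has finite moments of all orders.
\item[(A4)] $\theta_\ell^0$ and $W_\ell^0$ are sub-Gaussian: $\exp(|\theta_\ell^0|^2/K)$ and $\exp(|W_\ell^0|^2/K)$ are integrable.
\end{itemize}
The usual network with biases has $\sigma_\ell(\theta,h)=\sigma(h+\theta_1)$ for $\ell<L$ and $\sigma_L(\theta,h)=\theta_1\sigma(h+\theta_2)+\theta_3$. It satisfies (A1) whenever $\sigma'$ is bounded and Lipschitz, as for $\tanh$, softplus and GELU. The squared, logistic and Huber losses satisfy (A2).

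\begin{theorem}\label{thm:main}
Assume (A1)--(A4).
\begin{enumerate}
\item[(a)] Eq.~\eqref{eq:ode} has a unique solution on each interval $[0,T]$.
\item[(b)] For each $T$ there is $C$ such that, if $\delta=\alpha+1/n\le1$, then for all $t\le T$ and $x\in\R^d$,
\[
\E\Big[1\wedge\big|\hat y(x;\cV^{\lfloor t/\alpha\rfloor})-\hat y(x;\cW^t)\big|^2\Big]\le C(1+|x|)^C\,\delta\,e^{C\sqrt{\log(1/\delta)}}.
\]
Consequently, let $\cP_{\rm test}$ be any distribution, and let $\phi$ be bounded, measurable, and continuous in its second argument. As $n\to\infty$ and $\alpha\to0$ in any manner,
\[
\E_{\cP_{\rm test}}\phi\big(y,\hat y(x;\cV^{\lfloor t/\alpha\rfloor})\big)\to\E_{\cP_{\rm test}}\phi\big(y,\hat y(x;\cW^t)\big)\quad\text{in probability.}
\]
\item[(c)] If $\cW^0=\cW[\rho^0]$ and $\rho^t$ is a classical solution of \eqref{eq:formal} on $[0,T]$, then $\hat y(x;\rho^t)=\hat y(x;\cW^t)$ for all $t\le T$ and all $x$.
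\end{enumerate}
\end{theorem}

Parts (b) and (c) together are the prediction of \cite{Ngu19}, including its out-of-sample form. The prediction presupposes a solution of \eqref{eq:formal}. Such a solution can cease to exist in finite time (Section \ref{sec:disc}), whereas (a) and (b) hold at all times.

\section{From the network to the mean field limit: the proof}\label{sec:proof}

\subsection{Forward and backward passes}

This subsection is deterministic, and its constants do not depend on the ensemble. Define the \emph{size} of a neuron $c\in\Omega_\ell$ by
\[
N_\ell(\cW)(c)=|\theta_\ell(c)|+\|W_\ell(c,\cdot)\|+\|W_{\ell+1}(\cdot,c)\|,
\]
without the last term if $\ell=L$. This is a pointwise seminorm in $\cW$, and $\|N_\ell(\cW)\|\le3\|\cW\|$. We always put $a_0=1$.

\begin{lemma}\label{lem:size}
If $\|\cW\|\le R$ and $a_\ell=1+N_\ell(\cW)$, then, with constants depending on $R$,
\begin{equation}\label{eq:size}
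|u_\ell|+|b_\ell|\,m_\ell(u_\ell)\lesssim a_\ell\quad(\ell\in[L]),\qquad|\hat y|\lesssim1.
\end{equation}
\end{lemma}

\begin{proof}
Going up, suppose $\|s_{\ell-1}\|\lesssim1$. Cauchy--Schwarz gives $|h_\ell(c)|\le\|W_\ell(c,\cdot)\|\|s_{\ell-1}\|\lesssim a_\ell(c)$. Hence $|s_\ell|\lesssim a_\ell$ if $\ell<L$, which continues the induction, and $|s_L|\lesssim a_L^2$, which bounds $\hat y$. Going down, we start from $|b_L|m_L(u_L)\lesssim a_L$. If $|b_\ell|m_\ell(u_\ell)\lesssim a_\ell$, then $\|\Delta_\ell\|\lesssim1$, and so $|b_{\ell-1}(c)|\le\|W_\ell(\cdot,c)\|\|\Delta_\ell\|\lesssim a_{\ell-1}(c)$.
\end{proof}

By (A1) and (A2), the bounds \eqref{eq:size} alone imply
\begin{equation}\label{eq:signals}
|s_{\ell-1}|\lesssim a_{\ell-1},\qquad|\Delta_\ell|\lesssim a_\ell,\qquad|s_L|\lesssim a_L^2,\qquad|\partial_2\cL(y,\hat y)|\lesssim1.
\end{equation}
Thus the components of $G$ are $\lesssim a_\ell$ and $\lesssim a_\ell\otimes a_{\ell-1}$. In particular, for $\|\cW\|\le R$,
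\begin{equation}\label{eq:growth}
\|G(\cW;z)\|\lesssim1,\qquad\|\bar G(\cW)\|\le C,\qquad N_\ell(\bar G(\cW))\le C\big(1+N_\ell(\cW)\big).
\end{equation}

An \emph{approximate pass} for $\cW$ at $z$ is any choice of functions $h_\ell,b_\ell$ and a number $\hat y$, with $b_L=1$. From it we form $u_\ell,s_\ell,\Delta_\ell$ and the update $G$ by the same pointwise formulas as before. Its \emph{defect} is
\[
\varepsilon=\sum_{\ell=1}^L\|h_\ell-W_\ell s_{\ell-1}\|+\Big|\hat y-\int s_L\dd\mu_L\Big|+\sum_{\ell=2}^L\|b_{\ell-1}-W_\ell^\top\Delta_\ell^h\|.
\]

\begin{lemma}[Stability]\label{lem:stab}
Let $\cV,\cW$ be parameters over the same ensemble, with $\|\cV\|\le R$. Take an approximate pass for $\cW$ that satisfies \eqref{eq:size} for some functions $a_\ell\ge1$ with $\|a_\ell\|\le C$. Put $\eta=\|\cV-\cW\|+\varepsilon$. Then for every $B\ge1$,
\[
|\hat y(x;\cV)-\hat y|\lesssim\eta,\qquad\|G(\cV;z)-G\|\lesssim B\eta+\sum_{\ell=1}^L\|(a_\ell-B)_+\|.
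\]
\end{lemma}

\begin{proof}
Let $V_\ell$ be the kernels of $\cV$, and mark its exact signals with a tilde. For both passes, the norms of $u_\ell$, $s_{\ell-1}$ and $\Delta_\ell$ are $\lesssim1$, by Lemma \ref{lem:size} and \eqref{eq:signals}.

\emph{Forward pass.} We have
\begin{equation}\label{eq:split}
\tilde h_\ell-h_\ell=V_\ell(\tilde s_{\ell-1}-s_{\ell-1})+(V_\ell-W_\ell)s_{\ell-1}+(W_\ell s_{\ell-1}-h_\ell).
\end{equation}
So $r_\ell=|\tilde u_\ell-u_\ell|$ obeys $\|r_\ell\|\lesssim\|\tilde s_{\ell-1}-s_{\ell-1}\|+\eta$. Since $\tilde s_0=s_0$ and $\sigma_\ell$ is Lipschitz for $\ell<L$, induction gives $\|r_\ell\|+\|\tilde s_{\ell-1}-s_{\ell-1}\|\lesssim\eta$ for all $\ell\in[L]$. At the top, $|\tilde s_L-s_L|\le K(1+|u_L|+|\tilde u_L|)r_L$, and Cauchy--Schwarz gives the first claim.

\emph{Backward pass.} We have
\[
\tilde\Delta_\ell-\Delta_\ell=(\tilde b_\ell-b_\ell)\nabla\sigma_\ell(\tilde u_\ell)+b_\ell\big(\nabla\sigma_\ell(\tilde u_\ell)-\nabla\sigma_\ell(u_\ell)\big).
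\]
The first term vanishes if $\ell=L$ and is at most $K|\tilde b_\ell-b_\ell|$ otherwise. For the second, apply (A1) separately where $r_\ell\le1$ and where $r_\ell>1$:
\[
|\nabla\sigma_\ell(\tilde u_\ell)-\nabla\sigma_\ell(u_\ell)|\le2m_\ell(u_\ell)(1\wedge r_\ell)+Kr_\ell\one_{\ell=L}.
\]
By \eqref{eq:size} and $b_L=1$, the second term is therefore $\lesssim a_\ell(1\wedge r_\ell)+r_\ell$. Now \eqref{eq:cut}, and the analogue of \eqref{eq:split} for the transposed kernels, give
\[
\|\tilde\Delta_\ell-\Delta_\ell\|\lesssim\|\tilde b_\ell-b_\ell\|+B\eta+\|(a_\ell-B)_+\|,\qquad
\|\tilde b_{\ell-1}-b_{\ell-1}\|\lesssim\|\tilde\Delta_\ell-\Delta_\ell\|+\eta.
\]
By downward induction, every $\|\tilde\Delta_\ell-\Delta_\ell\|$ obeys the bound of the second claim. So does the update: by \eqref{eq:G} it is a product of factors of norm $\lesssim1$, and we have bounded the difference of each factor, using (A2) for $\partial_2\cL$.
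\end{proof}

\subsection{Learning dynamics: proof of (b)}\label{sec:learning}

Let $\cW^t$ be any solution of \eqref{eq:ode} on $[0,T]$. Constants may now depend on $T$ and on this solution.

\paragraph{Step 1: the limit has light tails.}
Put
\[
a_\ell=1+N_\ell(\cW^0),\qquad\tau(B)=\sum_{\ell=1}^L\|(a_\ell-B)_+\|.
\]
By (A4) and Jensen's inequality, the row and column norms of $W_\ell^0$ are sub-Gaussian. (A row of $W_1^0$ is just a vector of $d$ sub-Gaussian entries.) Hence $a_\ell$ is sub-Gaussian, and $\tau(B)\le Ce^{-B^2/C}$.

By \eqref{eq:growth}, $t\mapsto\cW^t$ is Lipschitz and $1+N_\ell(\cW^t)\le a_\ell+C\int_0^t(1+N_\ell(\cW^{t'}))\dd t'$. Iterating this inequality gives $1+N_\ell(\cW^t)\le e^{CT}a_\ell$. So \eqref{eq:size} and \eqref{eq:signals} hold for every $\cW^t$ with these same functions $a_\ell$. Integrating the bounds on the components of $G$, we get
\begin{equation}\label{eq:move}
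|\theta_\ell^t-\theta_\ell^0|\le Ca_\ell,\qquad|W_\ell^t-W_\ell^0|\le C\,a_\ell\otimes a_{\ell-1}.
\end{equation}

\paragraph{Step 2: the sampled limit is an approximate pass.}
Fix $t$ and $z$, and let $h_\ell,b_\ell,\hat y$ be the exact signals of $\cW^t$. They are deterministic. Sampling commutes with pointwise operations and with $\otimes$. Hence $(Sh_\ell,Sb_\ell,\hat y)$ is an approximate pass for $S\cW^t$. Its update is $SG(\cW^t;z)$, and it satisfies \eqref{eq:size} with the functions $Sa_\ell$.

Its defect $\varepsilon_t$ consists of Monte Carlo errors. Let $\ell\ge2$. Given $c_{\ell,i}$, the $i$-th entry of $(SW_\ell^t)(Ss_{\ell-1})$ is an average of $n_{\ell-1}$ i.i.d.\ terms with mean $h_\ell(c_{\ell,i})$. Therefore
\begin{equation}\label{eq:mc}
\E\|Sh_\ell-(SW_\ell^t)(Ss_{\ell-1})\|^2\le\frac1n\int\|W_\ell^t(\cdot,c)\|^2s_{\ell-1}(c)^2\dd\mu_{\ell-1}(c)\lesssim\frac1n\int a_{\ell-1}^4\dd\mu_{\ell-1}.
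\end{equation}
There is no error for $\ell=1$. In the same way, the mean square error is $\lesssim n^{-1}\int a_\ell^4$ for $b_{\ell-1}$, and $\lesssim n^{-1}\int a_L^4$ for $\hat y$. Thus $\E\varepsilon_t^2\lesssim1/n$.

Let $\cE$ be the event that $\|S\cW^0\|^2+\sum_\ell\|Sa_\ell\|^2$ exceeds its mean by at most $1$. This quantity is a finite sum of averages, over neurons or pairs of neurons, of square-integrable terms. Terms with no neuron in common are independent, so its variance is at most $C/n$. By Chebyshev's inequality, $\mathbb P(\cE^c)\le C/n$. On $\cE$ we have $\|Sa_\ell\|\le C$, and \eqref{eq:move} gives $\|S\cW^t\|\le C$.

\paragraph{Step 3: the recursion.}
For $k\alpha\le T$, put
\[
D^k=\cV^k-S\cW^{k\alpha},\qquad e_k=\E\big[\one_\cE(1\wedge\|D^k\|^2)\big],\qquad A_k=\cE\cap\{\|D^k\|\le1\}.
\]
Then $e_0=0$. On $A_k$ we have $\|\cV^k\|\le C$, so Lemma \ref{lem:stab} applies to $\cV^k$ and the pass of Step 2, with $\eta_t=\|\cV^k-S\cW^t\|+\varepsilon_t$. For $t\le T$ in $[k\alpha,(k+1)\alpha]$ we have $\E\|S(\cW^t-\cW^{k\alpha})\|^2\le C\alpha^2$, and so
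\begin{equation}\label{eq:eta}
\E[\one_{A_k}\eta_t^2]\lesssim e_k+\alpha^2+1/n\le e_k+\delta.
\end{equation}
Choose $B=C(1+\sqrt{\log(1/\delta)})\ge1$ so that $\tau(B)^2\le\delta$.

Suppose $(k+1)\alpha\le T$, and consider the increment
\[
J=D^{k+1}-D^k=\alpha G(\cV^k;z^k)-S(\cW^{(k+1)\alpha}-\cW^{k\alpha}).
\]
By \eqref{eq:growth}, $\E[\one_{A_k}\|J\|^2]\le C\alpha^2$. The conditional mean of $J$, given the neurons and $z^0,\dots,z^{k-1}$, is
\[
\bar J=\int_{k\alpha}^{(k+1)\alpha}\E_\cP\big[G(\cV^k;z)-SG(\cW^t;z)\big]\dd t.
\]
Lemma \ref{lem:stab}, Minkowski's inequality and \eqref{eq:eta} give
\[
\E[\one_{A_k}\|\bar J\|^2]^{1/2}\le C\alpha\big(B\sqrt{e_k+\delta}+\tau(B)\big)\le CB\alpha\sqrt{e_k+\delta}.
\]
Outside $A_k$, the quantity $\one_\cE(1\wedge\|D^k\|^2)$ cannot increase in this step. On $A_k$, it increases by at most $2\langle D^k,J\rangle+\|J\|^2$. Hence
\[
e_{k+1}-e_k\le2\,\E[\one_{A_k}\langle D^k,\bar J\rangle]+C\alpha^2\le CB\alpha\,(e_k+\delta).
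\]
It follows that $e_k+\delta\le\delta e^{CBT}$ for all $k\le T/\alpha$.

\paragraph{Step 4: the output.}
Take $k=\lfloor t/\alpha\rfloor$ and $z=(x,0)$. We have $\mathbb P(A_k^c)\le C/n+e_k$. On $A_k$, the first claim of Lemma \ref{lem:stab} shows that the two outputs differ by $\lesssim\eta_t$. By \eqref{eq:eta}, the expectation in (b) is $\lesssim e_k+\delta\le\delta e^{CBT}$, which is the stated bound.

This bound tends to $0$ with $\delta$. So $\E|\phi(y,\hat y(x;\cV^k))-\phi(y,\hat y(x;\cW^t))|\to0$ for every $(x,y)$. Integrating over $\cP_{\rm test}$, by Fubini's theorem and bounded convergence, completes the proof of (b).\qed

\subsection{Evolution dynamics: proof of (a) and (c)}\label{sec:evolution}

Apply Lemma \ref{lem:stab} to the exact pass, for which $\varepsilon=0$. If $\cV,\cW$ lie in a fixed ball and $1+N_\ell(\cW)\le Ca_\ell$, then
\begin{equation}\label{eq:loglip}
\|\bar G(\cV)-\bar G(\cW)\|\le C\big(B\|\cV-\cW\|+\tau(B)\big)\qquad\text{for all }B\ge1.
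\end{equation}
Taking instead $a_\ell=1+N_\ell(\cW)$ shows that $\bar G$ is continuous at every $\cW\in\cH$. So solutions of \eqref{eq:ode} are $C^1$.

\paragraph{Uniqueness.}
By Step 1, \eqref{eq:loglip} and Gronwall's inequality, two solutions on $[0,T]$ stay within $\tau(B)e^{CBT}$ of each other. This tends to $0$ as $B\to\infty$.

\paragraph{Local existence.}
Suppose $\|\cW^0\|\le R-1$ and the functions $a_\ell=1+N_\ell(\cW^0)$ are sub-Gaussian. Let $t_0=1/(2C)$, where $C$ is the constant in \eqref{eq:growth} for the radius $R$. Let $\cK$ be the set of continuous paths $\cU:[0,t_0]\to\cH$ with $\|\cU^t\|\le R$ and $1+N_\ell(\cU^t)\le2a_\ell$ for all $t$ and $\ell$. It is nonempty and closed in the supremum norm.

By \eqref{eq:growth} and \eqref{eq:loglip}, the Picard map $(\Phi\cU)^t=\cW^0+\int_0^t\bar G(\cU^{t'})\dd t'$ sends $\cK$ continuously into itself. Iterating \eqref{eq:loglip} gives
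\[
\operatorname{diam}\Phi^j(\cK)\le2R\,(CBt_0)^j/j!+\tau(B)e^{CBt_0}.
\]
Letting $j\to\infty$ and then $B\to\infty$ shows that these nested sets have diameters tending to $0$. So the Picard iterates converge to a solution.

\paragraph{Global existence.}
Let $\Risk(\cW)=\E_\cP\cL(y,\hat y(x;\cW))$. We claim that, along a solution,
\begin{equation}\label{eq:energy}
\frac{\mathrm d}{\mathrm dt}\Risk(\cW^t)=-\|\bar G(\cW^t)\|^2.
\end{equation}
The map $u\mapsto\sigma_\ell(u)$ is locally Lipschitz from $L^2$ to $L^2$ (to $L^1$ if $\ell=L$). It is differentiable along lines by dominated convergence, and therefore along differentiable curves. Writing dots for time derivatives, we obtain
\[
\langle b_\ell,\dot s_\ell\rangle=\langle\Delta_\ell^\theta,\dot\theta_\ell\rangle+\langle\Delta_\ell^h\otimes s_{\ell-1},\dot W_\ell\rangle+\langle b_{\ell-1},\dot s_{\ell-1}\rangle,
\]
without the last term if $\ell=1$. Summing over $\ell$ gives $\frac{\mathrm d}{\mathrm dt}\cL(y,\hat y)=-\langle G(\cW^t;z),\dot\cW^t\rangle$. This is $\lesssim1$ in absolute value, so we may average over $z$ to get \eqref{eq:energy}.

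Since $\cL\ge0$, Cauchy--Schwarz and \eqref{eq:energy} give $\|\cW^t-\cW^0\|^2\le t\,\Risk(\cW^0)$. Choose $R=1+\|\cW^0\|+\sqrt{T\,\Risk(\cW^0)}$. Up to time $T$, each local solution then ends at a point of norm at most $R-1$ with sub-Gaussian neuron sizes. We can restart there with the same $t_0$, and finitely many restarts reach $T$. This proves (a).

\paragraph{The formal system.}
Given a classical solution of \eqref{eq:formal}, define parameters $\cU^t$ over the fixed ensemble $\rho^0$ by $\theta_\ell^t(c)=\theta^t$ and $W_\ell^t(c,c')=f^t(c'^{\,t})$. By the chain rule, the left side of the second equation in \eqref{eq:formal}, at $\xi=c'^{\,t}$, is $\frac{\mathrm d}{\mathrm dt}W_\ell^t(c,c')$.

Since $\rho^t$ is the image of $\rho^0$, a change of variables in each layer shows that every signal of $\cU^t$ at $c$ equals the same signal of $\cW[\rho^t]$ at $c^t$. Hence $\hat y(x;\cU^t)=\hat y(x;\rho^t)$, and the right sides of \eqref{eq:formal} are the components of $\bar G(\cU^t)$. So $\cU^t$ solves \eqref{eq:ode}, and $\cU^t=\cW^t$ by uniqueness. This proves (c).\qed

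\section{Discussions}\label{sec:disc}

\paragraph{The formal system can break down.}
Eq.~\eqref{eq:formal} makes the outgoing weights of a neuron a function of its current state. This can fail when neurons collide. Take $L=2$, $d=1$, $\sigma_1(\theta,h)=\sigma_2(\theta,h)=h$, $x=y=1$ and $\cL(y,p)=(y-p)^2/2$. Start with $\theta=0$ in both layers, a first-layer weight $w\sim\mathsf N(0,1)$, and the single second-layer function $f^0(\theta,w)=-2w$. The solution of \eqref{eq:ode} is $W_1^t=p_1(t)w$ and $W_2^t=p_2(t)w$, where
\[
\dot p_1=(1-p_1p_2)p_2,\qquad\dot p_2=(1-p_1p_2)p_1,\qquad(p_1,p_2)(0)=(1,-2).
\]
Then $p_2^2-p_1^2=3$, and $\frac{\mathrm d}{\mathrm dt}(p_1p_2)\ge3$ as long as $p_1p_2\le0$. So $p_1$ first vanishes at some time $t_*\le2/3$.

Before $t_*$, the function $f^t(\theta,w)=(p_2/p_1)w$ gives a classical solution. At $t_*$, all first-layer neurons have the same state, while their outgoing weights $-\sqrt3\,w$ differ. By the proof of (c), no classical solution exists on $[0,t_*]$. A statement valid for all times must therefore use a description such as \eqref{eq:ode}.

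\paragraph{Stochastic kernel representation.}
The heuristic in \cite{Ngu19} asserts that randomly generated weights matter only through their conditional means. Our proof confirms this. Let $\cV^0=S\cW^0+\Xi$, where $\Xi$ perturbs only $W_2,\dots,W_L$. Suppose $\Xi$ is independent of the data and that, given the neurons, its entries are independent and centered, with fourth moments at most $K$.

Replace $S\cW^t$ by $S\cW^t+\Xi$ in Section \ref{sec:learning}. The increments $J$ do not change. The defect gains the terms $\|\Xi_\ell Ss_{\ell-1}\|$ and $\|\Xi_\ell^\top S\Delta_\ell^h\|$, whose mean squares are $\lesssim1/n$. We add to $\cE$ the condition $\|\Xi\|\le C$, which fails with probability at most $C/n$. Thus (b) holds with the same limit. This covers i.i.d.\ Gaussian weights.

\paragraph{On the learning rule.}
Step 3 uses only the conditional mean and the second moment of the update. The theorem therefore holds for mini-batch SGD with any batch size.

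\appendix
\section{Statics: equivalence of the optima}\label{sec:statics}

The forward half of the argument also gives the result of \cite[Appendix B]{Ngu19}, under the assumptions made there. Those assumptions imply the following ones, which replace (A1)--(A4) in this appendix:
\begin{itemize}
\item For $\ell<L$, $\sigma_\ell$ is bounded and Lipschitz. The function $\sigma_L(\theta,\cdot)$ has supremum norm and Lipschitz constant at most $K(1+|\theta|)$.
\item $\cL$ is locally Lipschitz, and $y$ is bounded.
\item The infimum of $\Risk(\cW[\rho])$ is approached by tuples $\rho$ for which the parameters $\theta_L,W_2,\dots,W_L$ of $\cW[\rho]$ are bounded.
\end{itemize}

\begin{proposition}
As $n\to\infty$, $\inf_\cV\Risk(\cV)\to\inf_\rho\Risk(\cW[\rho])$.
\end{proposition}

\begin{proof}
Take $\rho$ as in the last assumption, and let $\cV=S\cW[\rho]$. Compare the forward pass of $\cV$ with the sampled forward pass of $\cW[\rho]$. They agree in the first layer, and the middle term of \eqref{eq:split} vanishes. So the outputs differ by at most $C$ times the forward defects. By the first inequality in \eqref{eq:mc} and its analogue for $\hat y$, these defects have mean square at most $C/n$, uniformly in $x$. Both outputs are bounded, so $\E\,\Risk(\cV)\le\Risk(\cW[\rho])+C/\sqrt n$. This gives the upper bound.

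For the lower bound we use the construction of \cite{Ngu19}. Given $\cV$, assign to neuron $i$ of layer $\ell$ the state $c_{\ell,i}=(\theta_\ell(i),f_{\ell,i})$, defined inductively. The function $f_{1,i}$ is the $i$-th row of $V_1$. For $\ell\ge2$, $f_{\ell,i}(\xi)$ is the mean of $V_\ell(i,j)$ over those $j$ with $c_{\ell-1,j}=\xi$, or $0$ if there are none. Let $\rho_\ell$ be the empirical law of the states of layer $\ell$. By induction on $\ell$, the signal $s_\ell(i)$ of $\cV$ equals the signal $s_\ell(c_{\ell,i})$ of $\cW[\rho]$. Hence $\Risk(\cV)=\Risk(\cW[\rho])$.
\end{proof}

\end{document}
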